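# Near-Optimal Lexicographic Shaping of Every Link in a Streaming Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lexicographically optimal smoothing gives the best possible traffic shape on one shared link. A distribution tree has many links, whose optimal schedules conflict and compete for the same proxy buffers. We determine, up to constant factors, how well one schedule can serve all of them. We consider stored unicast streams with demands known in advance, divisible data, negligible link delay, and fixed buffer capacities that are never exceeded. Each link is compared with the optimum that it would attain if the whole network were scheduled for its benefit alone. In a tree of depth $h$, we construct a schedule that stays within a factor $O(\log h)$ of this optimum on every link *at every time step*. The same schedule is within $O(\min\{p,\log h\})$ in the $\ell_p$ norm of each link, for all $2\le p\le\infty$. In a tree with $K$ clients and arbitrary depth, one maximum flow computation brings all peak rates within a factor $O(\log\log K)$ of their separate optima. These bounds are tight, even for offline schedules and bufferless proxies. The norm bounds in terms of $p$ and $h$ extend to clients with bandwidth limits, if the limits may be exceeded by a factor $1+1/h$.

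**Index Terms**—Data smoothing, streaming, prefetching, proxy buffers, content distribution networks, simultaneous approximation.

## 1 Introduction

Stored media reach their viewers through a hierarchy of proxy servers. Every link of the hierarchy must be provisioned for its peak rate, and its energy consumption is a convex function of its load. Prefetching into client and proxy buffers reduces both costs. For one shared link, Anastasiadis, Varman, Vitter, and Yi [1] showed how to compute the lexicographically optimal (*lexopt*) schedule. For a whole hierarchy, they proposed smoothing one layer after another, beginning at the clients. They did not bound the quality of the result.

Committing to the downstream layers first can be expensive. Suppose that $T$ clients sit behind one bufferless proxy, and that client $k$ needs one unit of data by step $k$. Smoothing the link of client $k$ gives it rate $1/k$ in steps $1,\ldots,k$. The link into the proxy then carries more than $\ln T$ units in the first step, although its own optimum is the constant rate 1.

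This example raises the question of whether any schedule is good for all links together. We use a demanding benchmark. For each link $v$, let $x_v^*$ be its lexopt load when every buffer serves that link and the loads of the other links are ignored. Consider a tree with $n$ links, $K$ clients, and depth at most $h$, scheduled over $T$ steps. In the offline model of Section 3, we prove the following.

1. A schedule computable in $O(hnT)$ operations is within a factor $2p$ of $x_v^*$ in the $\ell_p$ norm, on every link and for every finite $p\ge2$ (Theorem 1).
2. A schedule computable in polynomial time has load at most $96\ln(4h)\,x_v^*(t)$ on every link $v$ at every step $t$. It is also within a factor $16p$ in each of these norms (Theorem 2).
3. At any depth, all peak rates can be kept within a factor $O(\log\log K)$ of their optima (Theorem 3).
4. The orders of growth $\min\{p,\log h\}$ and $\log\log K$ cannot be improved (Theorem 4).

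None of the factors depends on the length of the streams, their burstiness, or the buffer sizes. The third result says that a tree can be provisioned one link at a time. If each capacity suffices for its link in isolation, then a speedup of $O(\log\log K)$ suffices for the network, with no additional memory.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 replaces the shared buffers by a time window for each piece of data on each link. Sections 5 and 6 use these windows to prove the two main upper bounds. Section 7 gives the lower bound, and Section 8 lists open questions.

## 2 Related Work

Salehi et al. [2] found the smoothest schedule for one stream and one client buffer. Zhao and Tripathi [3] minimized the peak rate of several streams on a common link. Anastasiadis et al. [1] strengthened this to lexicographic optimality, for clients limited either in buffer or in bandwidth. Such single-link problems also fall under the theory of lexicographically optimal flows and polymatroid bases of Megiddo [4] and Fujishige [5].

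Rexford and Towsley [6] studied the smoothing of one stream along a route with intermediate buffers. Sen et al. [7] treated one stream multicast over a tree. In our setting, different streams compete for the links and buffers, and Theorem 4 shows that no constant factor is attainable on all links in general.

Yao et al. [8] introduced the *average rate* rule, which spreads each job evenly between its release time and its deadline on one processor. Bansal et al. [9] analyzed it further. We use their bound in Theorem 1. Our contribution there is a choice of windows under which the rule can run on all links without overflowing a shared buffer.

Kumar and Kleinberg [10] and Goel and Meyerson [11] studied solutions that approximate many objectives at once, by comparing sorted vectors. Theorem 2 compares unsorted vectors, one for each link. Leighton et al. [12] showed that congestion and path length determine the time needed to route packets, up to a constant factor. Their packets share one completion time. Tsanikidis and Ghaderi [13] handle individual deadlines in multihop networks, with stochastic arrivals and a throughput objective. We know of no earlier bound on simultaneous smoothing of distinct streams with shared buffers.

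We borrow three further tools. The moment calculation of Lemma 4 is a standard route to inequalities of John–Nirenberg type [14]. The cells of Lemma 5 are a one-dimensional form of the obstacle problem for the divisible sandpile [15]. The heavy paths of Section 6 are those of Sleator and Tarjan [16].

## 3 Definition of the Hierarchical Smoothing Problem

The network is a rooted tree. The root is a source that stores all streams, the $K$ leaves are clients, and the other nodes are proxies. *Link $v$* enters node $v$ from its parent. A route from the source to a client has at most $h$ links. Step $t$ is the real interval $(t-1,t]$, for $1\le t\le T$. We write $|X|$ for the length of a set of times, and $z^+=\max\{z,0\}$ for a number $z$.

Client $k$ has its own stream, with nondecreasing cumulative bounds $L_k(t)\le U_k(t)$. We take $L_k(0)=U_k(0)=0$ and $L_k(T)>0$. A client with buffer $\mu_k$ in the model of [1] has $U_k(t)=L_k(t-1)+\mu_k$. Proxy $v$ can hold $\mu_v\ge0$ units from one step to the next. Data are divisible and may cross several links in one step.

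A *schedule* specifies a nonnegative amount of each stream on each link of its route in each step. It is *valid* if:

- by the end of step $t$, client $k$ has received between $L_k(t)$ and $U_k(t)$ units;
- a proxy has never forwarded more of a stream than it has received;
- after each step, proxy $v$ holds at most $\mu_v$ units in total;
- exactly $L_k(T)$ units of stream $k$ cross each link of its route.

Averages of valid schedules are valid. Only amounts matter, so we may reorder data in our constructions. The bytes of each stream can afterwards be sent in playback order.

The *load* $x_v(t)$ is the total amount that crosses link $v$ in step $t$. The *lexopt load* $x_v^*$ is a load of link $v$, over all valid schedules, whose decreasing rearrangement is lexicographically smallest. Different links generally need different schedules to attain it. Bandwidth limits at the clients are added in Corollary 1.

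**TABLE 1. Summary of Symbols**

| Symbol | Description |
|---|---|
| $x_v$, $x_v^*$ | load and lexopt load of link $v$ |
| $w_j$, $d_j$ | size and deadline of block $j$ |
| $W_v(j)=(a_v(j),d_j]$ | window of block $j$ on link $v$ |
| $W_v^+(j)=(a_v^+(j),d_j]$ | its window on the next link of its route |
| $R_v(t)$ | data for which proxy $v$ reserves space at time $t$ |

## 4 Smoothing with Shared Proxy Buffers

### 4.1 The Algorithm

The byte at position $z\in(0,L_k(T)]$ of stream $k$ has *deadline* $\min\{t:L_k(t)\ge z\}$. Its *opening time* on link $k$ is $a_k=\max\{t:U_k(t)<z\}$. We order all bytes by deadline, breaking ties by client and then by position.

We define opening times on the other links from the clients upward. Let $v$ be a proxy. For a byte routed through $v$, let $a_v^+$ be its opening time on the next link. The byte is *pending* at time $t\in\{1,\ldots,T\}$ if $a_v^+\ge t$. The *reservation* $R_v(t)$ consists of the first $\mu_v$ units of pending data in deadline order, or all pending data if there are fewer. We let $a_v+1$ be the first time at which the byte is reserved or is no longer pending.

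The pending set shrinks with time. A reserved byte therefore stays reserved as long as it is pending, and

$$\text{a byte is in } R_v(t)\iff a_v<t\le a_v^+. \tag{1}$$

We cut the streams at the values of $L_k$ and $U_k$ and at the end of every reservation. This gives finitely many *blocks*, within which all deadlines and opening times agree. Block $j$ has size $w_j>0$, deadline $d_j$, and *window* $W_v(j)=(a_v(j),d_j]$ on each link of its route. These windows shrink toward the client. For a client $k$, we put $W_k^+=W_k$. The *mass* of a set of blocks is their total size.

The *average rate schedule* sends every block at a constant rate throughout its window on each link. Its load is

$$y_v(t)=\sum_{j:\ t\in W_v(j)}\frac{w_j}{|W_v(j)|}.$$

### 4.2 Near-Optimality Proof

**Lemma 1.** *A vector is the load of link $v$ in some valid schedule if and only if it results from distributing each block routed through $v$ over the steps of $W_v(j)$.*

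**Proof.** For an integer interval $I=(s,t]$, let $w_v(I)$ be the mass of the blocks with $W_v(j)\subseteq I$. Let $x_v(I)$ be the load of a valid schedule summed over $I$. We claim that $x_v(I)\ge w_v(I)$.

For $s=0$, this follows from the deadlines. For $s\ge1$, we use induction from the clients upward. At a client, $w_k(I)=(L_k(t)-U_k(s))^+\le x_k(I)$. At a proxy, the blocks with $W_v^+(j)\subseteq I$ form an initial segment of the data pending at time $s$. By (1), those with $W_v(j)\subseteq I$ are its unreserved members. Summing over the children $u$ of $v$, we get

$$w_v(I)=\Big(\sum_u w_u(I)-\mu_v\Big)^+\le\Big(\sum_u x_u(I)-\mu_v\Big)^+\le x_v(I).$$

These inequalities are Hall's conditions for distributing the blocks under the capacities $x_v(t)$. The totals agree, so the distribution has load exactly $x_v$.

Conversely, take a distribution. A piece of block $j$ assigned to step $s$ crosses link $v$ and all higher links in step $s$. It crosses each lower link $u$ in step $\max\{s,a_u(j)+1\}$, and so reaches its client within the client's window. If proxy $u$ holds it after step $t$, then $a_u(j)<t\le a_u^+(j)$, so it belongs to $R_u(t)$. All other blocks cross their entire routes at their deadlines. No buffer overflows, and the schedule is valid. □

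**Lemma 2.** *In a distribution with load $x_v^*$, block $j$ uses only steps whose load is $\lambda_j=\min_{t\in W_v(j)}x_v^*(t)$. The load $x_v^*$ minimizes $\|x_v\|_p$ for all $1<p\le\infty$.*

**Proof.** If block $j$ used a step of higher load, moving a small amount to a step of load $\lambda_j$ would give a lexicographically smaller vector. Hence $x_v^*$ minimizes $\sum_t x_v(t)\,x_v^*(t)^{p-1}$ over all distributions. This is the first-order optimality condition for the convex function $\|x_v\|_p^p$. Letting $p\to\infty$ covers the peak. □

Lemma 1 concerns one link at a time. Arbitrary choices within the windows of different links can overflow a buffer. The next lemma gives choices that are compatible. We say that the time $(1-\beta)a+\beta d$ has *position* $\beta$ in the window $(a,d]$.

**Lemma 3.** *Give every block a target $\sigma_v(j)\in W_v(j)$ on each link of its route. Suppose that each proxy $v$ has a number $\beta_v\in(0,1)$ such that all targets on its incoming link have position at least $\beta_v$, and all targets on its outgoing links have position at most $\beta_v$. Let $\tau_v(j)$ be the earliest target of $j$ on link $v$ or below it. Then sending $j$ over link $v$ in step $\lceil\tau_v(j)\rceil$ gives a valid schedule.*

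**Proof.** The times $\tau_v(j)$ do not decrease along the route, and the last lies in the client's window. It remains to check the proxy buffers.

Fix a proxy $v$ and a step $t$, and write $\beta=\beta_v$. A block held at $v$ after step $t$ has its target on link $v$ at most $t$, and its target on the next link greater than $t$. Let $j$ be the last held block in deadline order, and let $j'$ be any held block, possibly $j$ itself. Then

$$(1-\beta)a_v(j)+\beta d_j\le t<(1-\beta)a_v^+(j')+\beta d_{j'}.$$

Since $d_{j'}\le d_j$, we have $a_v(j)<a_v^+(j')$. Thus all held blocks are pending at time $s=a_v(j)+1$, and $j\in R_v(s)$ by (1). A reservation is an initial segment of the pending data. So every held block is in $R_v(s)$, which has mass at most $\mu_v$. □

**Theorem 1.** *The average rate schedule is valid. For every link $v$ and every finite $p\ge2$, it satisfies $\|y_v\|_p\le2p\,\|x_v^*\|_p$.*

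**Proof.** Put all targets at one position $\beta$. They do not decrease along a route, so $\tau_v=\sigma_v$, and Lemma 3 gives a valid schedule. Averaging over $\beta\in(0,1)$ gives the average rate schedule.

On one processor with power function $s^p$, $p\ge2$, the average rate rule uses at most $2^{p-1}p^p$ times the energy of any feasible schedule [8], [9]. By Lemma 1, $x_v^*$ is feasible for the windows of link $v$. Taking $p$th roots completes the proof. □

### 4.3 Algorithm Complexity

Each node contributes at most $2T$ cuts, so there are $O(nT)$ blocks. At a proxy, the end of the reservation only moves forward in deadline order. After bucket sorting, one sweep finds all opening times there. Prefix sums then give the rates. Each block meets at most $h$ nodes, for a total of $O(hnT)$ arithmetic operations.

## 5 Smoothing Every Link at Every Time Step

The average rate schedule can have tall peaks, as the example of Section 1 shows. We show that a block can avoid these peaks on all of its links by giving up a small part of each window.

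### 5.1 The Algorithm

Let $\theta=12\ln(4h)$. Fix a link $v$, abbreviate $W_j=W_v(j)$, and number its blocks by nondecreasing window length. With $\lambda_j>0$ as in Lemma 2, put $\omega_j=w_j/\lambda_j$ and

$$F_j(t)=\sum_{j'\le j:\ t\in W_{j'}}\frac{\omega_{j'}}{|W_{j'}|}.$$

A step $t\in W_j$ is *congested* for $j$ on link $v$ if $F_j(t)>\theta$.

A step of $W_u(j)$ is *forbidden* for $j$ on link $u$ if it is congested for $j$ on some link $v$, equal to or above $u$, with $|W_v(j)|<2|W_u(j)|$.

For $\xi\in(0,1]$ and $0\le i\le h$, put

$$\beta_i(\xi)=\frac{\xi}{4}+\frac{h-i}{4h}\le\frac12.$$

Let $u$ be the $i$th link of the route of $j$, counting from the source. The target $\sigma_u(j,\xi)$ is the earliest time by which $W_u(j)$ has accumulated unforbidden length $\beta_i(\xi)|W_u(j)|$. Fig. 1 summarizes the construction.

```
Input:  the tree, the bounds L_k and U_k, the proxy buffers
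Output: a valid schedule

1. compute the blocks and their windows (Section 4.1)
2. compute the lexopt load of each link from its windows
3. mark the congested and forbidden steps of each block
4. compute the targets as functions of ξ
5. on each link, send each block at its earliest target
   on or below that link
6. average the resulting schedules over ξ in (0,1]
```

Fig. 1. Algorithm outline for smoothing every link at every time step.

### 5.2 Near-Optimality Proof

**Lemma 4.** *The steps congested for $j$ on link $v$ make up at most a fraction $1/(8h^2)$ of $W_v(j)$.*

**Proof.** Take a distribution with load $x_v^*$, and divide each amount by the load of its step. By Lemma 2, block $j$ now has size $\omega_j$, and each step carries at most 1. Therefore

$$\sum_{j:\ W_j\subseteq I}\omega_j\le|I|\qquad\text{for every interval } I.$$

The windows $W_{j'}$ with $j'\le j$ that meet $W_j$ lie in an interval of length $3|W_j|$. Their weights $\omega_{j'}$ thus sum to at most $3|W_j|$.

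Expand $F_j^r$ and sort the indices of each term. Writing $j_0=j$, we obtain

$$\int_{W_j}F_j^r\le r!\sum_{j_0\ge j_1\ge\cdots\ge j_r}|W_{j_r}|\prod_{i=1}^r\frac{\omega_{j_i}}{|W_{j_i}|},$$

where the sum is restricted to sequences whose consecutive windows meet. Summing over $j_r,j_{r-1},\ldots,j_1$ in turn gives at most $r!\,3^r|W_j|$. Hence the mean of $e^{F_j/6}$ over $W_j$ is at most $\sum_{r\ge0}2^{-r}=2$. By Markov's inequality, the congested fraction is at most $2e^{-\theta/6}=1/(8h^2)$. □

**Theorem 2.** *In a tree of depth at most $h$, the algorithm of Section 5.1 produces a valid schedule with*

$$x_v(t)\le96\ln(4h)\,x_v^*(t)$$

*for every link $v$ and step $t$. It also satisfies $\|x_v\|_p\le16p\,\|x_v^*\|_p$ for every finite $p\ge2$.*

**Proof.** By Lemma 4, the forbidden part of $W_u(j)$ has length at most $h\cdot2|W_u(j)|/(8h^2)=|W_u(j)|/(4h)$. So a target on the $i$th link exists, lies in an unforbidden step, and has position in $[\beta_i(\xi),\beta_{i-1}(\xi)]$. For each $\xi$, Lemma 3 applies with the number $\beta_i(\xi)$ at proxies of depth $i$. The average schedule is therefore valid.

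Fix $j$ and $v$. The target on link $v$ is at most $d_j-|W_v(j)|/2$. Hence the minimum that defines $\tau_v(j,\xi)$ can be restricted to links $u$ with $|W_u(j)|>|W_v(j)|/2$. This has two consequences.

First, the targets on these links avoid the steps congested for $j$ on link $v$. So does $\tau_v(j,\xi)$.

Second, when $\xi$ increases by $\Delta$, each of these targets increases by at least $\Delta|W_u(j)|/4\ge\Delta|W_v(j)|/8$. So does their minimum. Any one step thus receives at most a fraction $8/|W_v(j)|$ of the block.

Since $\tau_v(j,\xi)\in W_v(j)$, it follows that $x_v\le8y_v$, and Theorem 1 gives the norm bound.

Now let $J$ be the set of blocks whose windows on link $v$ contain step $t$ as an uncongested step. Each has $\lambda_j\le x_v^*(t)$, so

$$x_v(t)\le8\sum_{j\in J}\frac{w_j}{|W_j|}\le8x_v^*(t)\sum_{j\in J}\frac{\omega_j}{|W_j|}.$$

If $J$ is nonempty, the last sum is at most $F_{\max J}(t)\le\theta$. □

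Suppose next that client $k$ also has a bandwidth limit $\rho_k$, and that some valid schedule obeys all the limits. As in [1], we prune the lower bound backward in time by $L_k(t):=\max\{L_k(t),L_k(t+1)-\rho_k\}$. We also prune the upper bound forward by $U_k(t):=\min\{U_k(t),U_k(t-1)+\rho_k\}$.

**Corollary 1.** *On the pruned instance, the schedule of Theorem 1 obeys every client limit, and that of Theorem 2 exceeds none by more than a factor $1+1/h$. Their $\ell_p$ guarantees, $2p$ and $\min\{16p,96\ln(4h)\}$, hold on each link against every valid schedule that obeys the limits.*

**Proof.** A schedule that obeys the limits stays valid after pruning. The norm guarantees thus follow from Lemma 2.

The pruned bounds rise by at most $\rho_k$ per step. Bytes at least $\rho_k$ apart therefore have opening times at least one apart, and deadlines at least one apart. Sending all bytes at one common position in their windows puts at most $\rho_k$ units in any step.

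The first schedule is an average of such transmissions. In the second, the position of each block on link $k$ has density at most 4, on a common interval of length $(1+1/h)/4$. Its load is thus at most $(1+1/h)\rho_k$. □

Any upper bound on the depth can serve as $h$. The excess can therefore be reduced to $1+\varepsilon$, with a factor $O(\log(h+1/\varepsilon))$ on the other links.

### 5.3 Algorithm Complexity

By Lemma 1, each $x_v^*$ is the solution of a single-processor instance, which the critical interval algorithm of [8] finds in polynomial time. Each target is a piecewise linear function of $\xi$ with at most $T$ pieces. The minima and the final average can thus be computed exactly, with polynomially many arithmetic operations.

## 6 Peak Rates in Trees of Arbitrary Depth

Theorem 2 reserves part of a window for every link of a route. For peak rates, we show that a whole path of links can be handled together.

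### 6.1 The Algorithm

Let $c_v$ be the least number of the form $2^z$, $z\in\mathbb Z$, that is at least $\|x_v^*\|_\infty$. Put $\Lambda=1+\lfloor\log_2K\rfloor$ and $\alpha=204\ln(15\Lambda)$.

We build a flow network with a vertex $(v,t)$ for each node and step, merging the copies of the source. It has the following arcs.

- An arc of capacity $\alpha c_v$ enters $(v,t)$ from the parent's copy in step $t$.
- For each proxy, an arc of capacity $\mu_v$ leads from $(v,t)$ to $(v,t+1)$.
- Each block $j$ of client $k$ has a vertex, with unbounded arcs from $(k,t)$ for $t\in W_k(j)$, and an arc of capacity $w_j$ to the sink.

We compute a maximum flow. If it saturates the arcs into the sink, its path decomposition is a valid schedule with $x_v(t)\le\alpha c_v$. We prove that it always does.

### 6.2 Near-Optimality Proof

A *region* is a finite union of bounded intervals $(a,b]$ of the real line. Its *components* are its maximal intervals. Let $\#S$ count the components of $S$ that have positive left endpoint. We use two facts.

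**(F1)** For any measurable set $X$, the blocks with $W_v(j)\subseteq X$ have mass at most $c_v|X|$. This follows from Lemma 1.

**(F2)** For a proxy $v$ and a region $S$, the blocks with $W_v^+(j)\subseteq S$ and $W_v(j)\not\subseteq S$ have mass at most $\mu_v\#S$. Indeed, if $(a,b]$ is the component containing $W_v^+(j)$, then $a_v(j)<a\le a_v^+(j)$. So $a>0$ and $j\in R_v(\lceil a\rceil)$.

At a client there are no such blocks. All sums below that involve buffer capacities range over proxies only.

For a set $X$ of finite length, let $M_X(t)$ be the supremum of $|X\cap Q|/|Q|$ over intervals $Q$ containing $t$. Define $M_X(W)$ in the same way, over intervals containing $W$. The Hardy–Littlewood inequality on the line states that

$$|\{t:M_X(t)>s\}|\le2|X|/s. \tag{2}$$

We need a measure of how nearly a region covers a window. A *profile* of a region $S$ is a bounded measurable function $f$ with $f\ge1$ on $S$ and $f\le0$ elsewhere. A *tent* on $Q=(a,b]$ is a probability density that rises linearly from zero at $a$ to height $2/|Q|$ at an interior point, and falls linearly to zero at $b$. For $0<\lambda<1$, call $Q$ *$\lambda$-filled* if $\int\psi f\ge\lambda$ for every tent $\psi$ on $Q$. Let $C_\lambda(f)$ be the union of the $\lambda$-filled intervals. It grows with $f$ and shrinks with $\lambda$.

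**Lemma 5.** *Let $f$ be a profile of $S$. Then $C_\lambda(f)$ is a region containing $S$, its components are $\lambda$-filled, and $\#C_\lambda(f)\le\#S$. Moreover, $|C_\lambda(\mathbf 1_S)|=|S|/\lambda$.*

**Proof.** Let $\Phi$ be a second antiderivative of $f-\lambda$. At a point $z\in(a,b)$, the chord of $\Phi$ over $[a,b]$ exceeds $\Phi(z)$ by

$$\tfrac12(z-a)(b-z)\int\psi\,(f-\lambda),$$

where $\psi$ is the tent with peak at $z$. So an interval is $\lambda$-filled exactly when $\Phi$ lies on or below its chord there.

The function $\Phi$ is continuously differentiable and tends quadratically to $-\infty$ in both directions. Consider its least concave majorant, and call the maximal nondegenerate intervals on which the majorant is affine *cells*. Each cell is bounded, and the majorant is tangent to $\Phi$ at both of its ends. Thus cells are $\lambda$-filled, and distinct cells do not touch.

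Every $\lambda$-filled interval lies in a cell. Otherwise, replacing the majorant by its own chord on that interval would give a smaller concave majorant. So the cells are the components of $C_\lambda(f)$.

On each component of $S$, the function $\Phi$ is convex, so that component lies in a cell. On any interval disjoint from $S$, it is strictly concave, so every cell meets $S$. Hence every cell contains a component of $S$, which gives $\#C_\lambda(f)\le\#S$.

Finally, $\Phi'$ takes the same value at the two ends of a cell $Q$, so $\int_Qf=\lambda|Q|$. Summing over the cells, with $f=\mathbf 1_S$, gives the last claim. □

Define the *coverage* of a window $W$ by

$$\varphi(f,W)=|\{\lambda\in(0,1):W\subseteq C_\lambda(f)\}|.$$

It equals 1 if $W\subseteq S$, and 0 if $S$ is empty. It is nondecreasing in $f$.

**Lemma 6.** *Let $\varepsilon>0$. If two profiles satisfy $f'\le f+3\cdot\mathbf 1_X-\min\{\varepsilon,6M_X\}$, then*

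$$\varphi(f',W)\le\varphi(f,W)+(6M_X(W)-\varepsilon)^+.$$

**Proof.** Suppose that $W$ lies in a component $Q$ of $C_\lambda(f')$, and let $\eta=|X\cap Q|/|Q|$. Then $\eta\le M_X(W)$, and $M_X\ge\eta$ throughout $Q$. Every tent on $Q$ satisfies

$$\int\psi f\ge\lambda-6\eta+\min\{\varepsilon,6\eta\}=\lambda-(6\eta-\varepsilon)^+.$$

So $Q$ is filled for $f$ at this lower level, whenever the level is positive. □

Partition the nodes other than the source into *heavy paths*, by joining each proxy to a child with the most clients below it. Leaving a heavy path at least halves the number of clients below, so a route meets at most $\Lambda$ heavy paths.

For the next two lemmas, fix a heavy path. Number its nodes $1,\ldots,r$ downward, and call the parent of its first node 0. We consider only blocks whose routes meet the path. Let $e(j)$ be the last node of the path on the route of $j$.

**Lemma 7.** *Let $Z_0=\emptyset,Z_1,\ldots,Z_r$ be regions, and put $\Gamma(Z)=\sum_ic_i|Z_i\setminus Z_{i-1}|$. The blocks with $W^+_{e(j)}(j)\subseteq Z_{e(j)}$ have mass at most $\sum_i\mu_i\#Z_i+2\Gamma(Z)$.*

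**Proof.** We use induction on the total number of components. There is nothing to prove if all the regions are empty. Otherwise, let $a$ be the first index with $Z_a\ne\emptyset$. Let $b$ be the first later index with $c_b<c_a$, or $r+1$ if there is none.

Form a graph on the components of $Z_a,\ldots,Z_{b-1}$, joining intersecting components at consecutive indices. Let $Z_i'$ be the union of the components at index $i$ that are connected to index $a$, and let it be empty outside this range. Put $Z_i''=Z_i\setminus Z_i'$ and $V=\bigcup_iZ_i'$.

For $a\le i<b$, the cost at index $i$ splits additively between $Z'$ and $Z''$. The share of $Z'$ totals at least $c_a|V|$. Removing $Z'$ raises the cost at index $b$, if that index exists, by at most $c_b|V|\le c_a|V|/2$. Hence

$$\Gamma(Z'')\le\Gamma(Z)-c_a|V|/2.$$

Consider a block with $W^+_{e(j)}(j)\subseteq Z'_{e(j)}$, and let $I$ be the component of $V$ containing this window. The blocks with $W_a(j)\subseteq I$ have total mass at most $c_a|V|$, by (F1).

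Each other such block has an index $i\in[a,e(j)]$ with $W_i^+(j)\subseteq I$ and $W_i(j)\not\subseteq I$. The chain of components that connects its window to index $a$ stays within $I$ and visits index $i$. Thus $I$ contains a component of $Z_i'$. By (F2), these blocks have total mass at most $\sum_i\mu_i\#Z_i'$.

Adding the inductive bound for $Z''$ proves the lemma. □

Now give every node a region $S_v$, empty at the source. Let $E_v$ be the part of $S_v$ outside the region of its parent. Let $\ell(v)$ count the heavy paths met from the source to $v$, with $\ell=0$ at the source. Then

$$f_v=2\cdot\mathbf 1_{S_v}-\ell(v)/\Lambda$$

is a profile of $S_v$.

**Lemma 8.** *On each heavy path,*

$$\sum_jw_j\Big[\varphi\big(f_{e(j)},W^+_{e(j)}(j)\big)-\varphi\big(f_0,W_1(j)\big)\Big]\le\sum_{i=1}^r\mu_i\#S_i+\alpha\sum_{i=1}^rc_i|E_i|.$$

**Proof.** Put $\Gamma=\sum_{i=1}^rc_i|E_i|$ and $\varepsilon=(6\Lambda)^{-2}$.

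*Step 1: splitting the regions.* Divide the path into *phases*. A phase starts at node 1 and at each node whose $c_i$ is smaller than all earlier ones. Let $\gamma_m$ be the value of $c_i$ at the start of phase $m$. Then $\gamma_{m+1}\le\gamma_m/2$, and $c_i\ge\gamma_m$ throughout phase $m$.

Set $A_0=S_0$. If phase $m$ starts at node $s$, let $V_m$ be the union of $A_{s-1}$ and the regions $S_i$ of the phase. For $i$ in the phase, let $A_i$ be the union of the components of $V_m$ that meet both $A_{i-1}$ and $S_i$. Put $N_i=S_i\setminus A_i$, so that $N_0=\emptyset$. Then

$$\#A_i+\#N_i\le\#S_i,\qquad N_i\setminus N_{i-1}\subseteq E_i. \tag{3}$$

For the first relation, each component of $S_i$ lies wholly in $A_i$ or wholly outside it, and each component of $A_i$ contains one. For the second, note that $A_{i-1}\cap S_i\subseteq A_i$.

If $i$ does not start a phase, then $A_i\subseteq A_{i-1}$. Suppose that $i$ starts phase $m$. A point of $A_i\setminus A_{i-1}$ lies in some $E_{i'}$ of that phase or in $N_{i-1}$. By (3), it therefore lies in the union $Y_m$ of all the sets $E_{i'}$ of phases $1,\ldots,m$. Since the $\gamma_m$ at least halve, $\sum_m\gamma_m|Y_m|\le2\Gamma$.

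*Step 2: profiles for the $A_i$.* Define recursively

$$X_m=Y_m\cup\bigcup_{1\le m'\le m-8}\big\{t:M_{X_{m'}}(t)>2^{-(m-m')/2}\big\}.$$

By (2),

$$\gamma_m|X_m|\le\gamma_m|Y_m|+\sum_{m'\le m-8}2\cdot2^{-(m-m')/2}\,\gamma_{m'}|X_{m'}|.$$

As $\sum_{s\ge8}2\cdot2^{-s/2}<1/2$, summing over $m$ gives

$$\sum_m\gamma_m|X_m|\le4\Gamma. \tag{4}$$

Let $\delta_0=0$ and $\delta_m=(1-\mathbf 1_{X_m})\delta_{m-1}+\min\{\varepsilon,6M_{X_m}\}$. On $X_m$, we have $\delta_m\le\varepsilon$. Outside $X_m$, the definition of that set gives

$$\delta_m\le8\varepsilon+\sum_{s\ge8}\min\{\varepsilon,6\cdot2^{-s/2}\}\le8\varepsilon+\sqrt{6\varepsilon}\sum_{s\ge8}2^{-s/4}\le8\varepsilon+4\sqrt\varepsilon.$$

Thus $\delta_m+\varepsilon\le1/\Lambda$ everywhere.

Put $g_0=f_0$. For $i$ in phase $m$, put

$$g_i=2\cdot\mathbf 1_{A_i}-\ell(0)/\Lambda-\delta_m.$$

This is a profile of $A_i$, since $\ell(0)+1\le\Lambda$. The profiles satisfy:

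(a) $g_i\le g_{i-1}$ if $i$ does not start a phase;

(b) $g_i\le g_{i-1}+3\cdot\mathbf 1_{X_m}-\min\{\varepsilon,6M_{X_m}\}$ if $i$ starts phase $m$;

(c) $f_i\le g_i+2\cdot\mathbf 1_{N_i}-\varepsilon$ for every $i\ge1$.

*Step 3: charging.* For a block with $e=e(j)$, the bracket in the lemma is the sum of three kinds of terms:

- a *buffer term* $\varphi(g_i,W_i^+)-\varphi(g_i,W_i)$ for each $1\le i\le e$;
- a *link term* $\varphi(g_i,W_i)-\varphi(g_{i-1},W_i)$ for each $1\le i\le e$;
- the *exit term* $\varphi(f_e,W_e^+)-\varphi(g_e,W_e^+)$.

We weight each term by $w_j$ and sum over the blocks.

For the buffer terms at node $i$, apply (F2) to $C_\lambda(g_i)$ and integrate over $\lambda\in(0,1)$. By Lemma 5, their sum is at most $\mu_i\#A_i$.

By (a), link terms can be positive only at the start of a phase. There, (b), Lemma 6, (F1), and (2) bound their sum by

$$\int_\varepsilon^6\gamma_m\,\big|\{t:M_{X_m}(t)>s/6\}\big|\,ds\le12\gamma_m|X_m|\ln(6/\varepsilon).$$

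By (4), all link terms together contribute at most $48\Gamma\ln(6/\varepsilon)$.

By (c) and Lemma 6, an exit term is at most $\min\{1,(6M_{N_e}(W_e^+)-\varepsilon)^+\}$. This is the length of the set of $s\in(\varepsilon,1+\varepsilon)$ with $M_{N_e}(W_e^+)>s/6$. For such an $s$, choose an interval $Q\supseteq W_e^+$ in which $N_e$ has density above $s/6$. Every tent on the concentric triple of $Q$ is at least $2/(9|Q|)$ on $Q$. Therefore $W_e^+\subseteq Z_e^s$, where

$$Z_i^s=C_{s/27}(\mathbf 1_{N_i}).$$

Lemma 5 gives $\#Z_i^s\le\#N_i$. Both $Z_i^s$ and $Z_{i-1}^s$ lie in $C_{s/27}(\mathbf 1_{N_i\cup N_{i-1}})$. The length formula of Lemma 5 and (3) then give

$$|Z_i^s\setminus Z_{i-1}^s|\le27|E_i|/s.$$

Apply Lemma 7 to $Z^s$ and integrate over $s\in(\varepsilon,1+\varepsilon)$. The exit terms contribute at most $\sum_i\mu_i\#N_i+54\Gamma\ln(1+1/\varepsilon)$.

Add the three bounds and use (3). The coefficient of $\Gamma$ is at most $102\ln(216\Lambda^2)\le\alpha$. □

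**Theorem 3.** *In a tree with $K$ clients and any depth, the algorithm of Section 6.1 produces a valid schedule in which every link satisfies*

$$\|x_v\|_\infty\le408\ln\big(15(1+\log_2K)\big)\,\|x_v^*\|_\infty.$$

**Proof.** Take a finite cut of the flow network. Let $S_v$ be the union of the steps $t$ for which $(v,t)$ is on the sink side. If a block $j$ of client $k$ has $W_k(j)\not\subseteq S_k$, then its arc to the sink is cut. The link and buffer arcs in the cut have total capacity

$$\sum_v\mu_v\#S_v+\alpha\sum_vc_v|E_v|. \tag{5}$$

Sum Lemma 8 over all heavy paths. The right sides add up to (5). For each block, the brackets telescope to $\varphi(f_k,W_k(j))$, because coverage is zero at the source. This value is nonnegative, and equals 1 if $W_k(j)\subseteq S_k$.

So (5) is at least the mass of the blocks whose sink arcs are not cut. Every cut thus has capacity at least $\sum_jw_j$, and the maximum flow saturates the sink arcs. Finally, $c_v\le2\|x_v^*\|_\infty$. □

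### 6.3 Algorithm Complexity

The flow network has $O(nT)$ vertices and $O(nT^2)$ arcs, so the algorithm runs in polynomial time. Heavy paths and profiles appear only in the analysis.

## 7 Lower Bound and Discussion

We now show that the conflict among the links is unavoidable, even with full knowledge of the demands.

**Theorem 4.** *For every integer $G\ge2$, there is an instance with depth $2^G+1$, with $G^{2^G}$ clients of fixed buffer capacity, and with bufferless proxies, that has the following property. For every $p\in[G,\infty]$, every valid schedule has a link $v$ with*

$$\|x_v\|_p\ge\frac G{80}\,\|x_v^*\|_p.$$

**Proof.** Let $H=2^G$. Attach to the source a complete $G$-ary tree with levels $0,\ldots,H$. The nodes at level $H$ are the clients.

*The instance.* Each client owns one bit, and each proxy owns $G$ bits $z_1,\ldots,z_G$. We list the bits recursively. For a proxy with children $u_1,\ldots,u_G$, the list is

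$$\operatorname{list}(u_1),\ z_1,\ \operatorname{list}(u_2),\ z_2,\ \ldots,\ \operatorname{list}(u_G),\ z_G.$$

The steps are the assignments to all the bits, in binary order, with the first bit most significant.

Each node has a set $B_v$ of *busy* steps. At level 0, all steps are busy. Child $u_i$ of $v$ is busy when $v$ is busy and $z_1=\cdots=z_{i-1}=1$.

A *period* of client $k$ is a maximal run of steps in which its own bit and all earlier bits are constant. Its buffer $\mu_k$ equals the length of a period, and it consumes $\mu_k$ units in the last step of each busy period. The set $B_k$ depends only on bits before the client's own bit, so busy periods come in consecutive pairs.

If $(s,t]$ is the second period of a pair, the client must receive at least $L_k(t)-U_k(s)=\mu_k$ units during it. Hence every valid schedule has

$$x_k(B_k)\ge|B_k|/2. \tag{6}$$

*Each link alone.* Let $v$ be at level $\ell$, and let $k$ be a client at or below $v$. At each proxy on the path from $v$ to $k$, select the bit $z_i$ for which the path continues to $u_i$. Serve $k$ at rate $2^{H-\ell}$ in those busy steps in which all selected bits are 0.

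These $H-\ell$ bits follow the client's own bit, so each busy period receives exactly $\mu_k$ units. Two clients are never served together: where their paths separate, one requires some bit to be 0 and the other requires it to be 1. Serve all remaining clients at their deadlines. By Lemma 2,

$$\|x_v^*\|_p\le2^{H-\ell}|B_v|^{1/p}. \tag{7}$$

*All links together.* Call a proxy *marked* in a step if all its bits are 1. Let $D_v$ consist of the steps of $B_v$ in which no proper ancestor of $v$ is marked. For a proxy, let $D_v'$ consist of the steps of $D_v$ in which $v$ is marked. Then $|D_v'|=2^{-G}|D_v|$.

A busy step of client $k$ lies in $D_k$, or in $D_v'$ for its highest marked ancestor $v$. Since the proxies have no buffers, data cross all links of their route in the same step. By (6),

$$\frac12\sum_k|B_k|\le\sum_kx_k(D_k)+\sum_{\text{proxies }v}x_v(D_v'). \tag{8}$$

We have $|B_{u_i}|=2^{1-i}|B_v|$ and $|D_{u_i}|=(2^{1-i}-2^{-G})|D_v|$. Put $\gamma=G2^{-G-1}$. Summing over the nodes at level $\ell$ gives

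$$\sum|B_v|=2^\ell(1-1/H)^\ell\,T,\qquad\sum|D_v|\le2^\ell(1-\gamma)^\ell\,T.$$

In particular, the left side of (8) is at least $2^HT/8$.

Suppose that $\|x_v\|_p\le\kappa\|x_v^*\|_p$ on every link. Use (7) and apply Hölder's inequality, first over steps and then over the nodes of a level. The proxies at level $\ell$ contribute to (8) at most

$$\kappa2^HT\big(2^{-G}(1-\gamma)^\ell\big)^{1-1/p}\le\kappa2^HT\cdot2^{1-G}(1-\gamma/2)^\ell,$$

where we used $p\ge G\ge2$. The sum over all levels is at most $8\kappa2^HT/G$.

In the same way, the clients contribute at most

$$\kappa2^HT(1-\gamma)^{H/2}\le\kappa2^HTe^{-G/4}\le2\kappa2^HT/G.$$

Thus $1/8\le10\kappa/G$, and $\kappa\ge G/80$. □

For $h\ge5$, take $G=\lfloor\min\{p,\log_2(h-1)\}\rfloor$. Theorems 2 and 4 show that the best worst-case factor in the $\ell_p$ norm, $2\le p\le\infty$, is $\Theta(\min\{p,\log h\})$ for trees of depth at most $h$. A bound at every step implies a bound on the peak, so the best factor at every step is $\Theta(\log h)$. The instance has $\log\log K=\Theta(G)$, so Theorem 3 is also tight.

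Our constants are large and have not been optimized. On a particular instance, a search over the link capacities in the network of Section 6.1 finds the best factor to any desired accuracy. Capacities proportional to $\|x_v^*\|_\infty$ give the best factor for peaks, and capacities proportional to $x_v^*(t)$ give the best factor at every step.

## 8 Conclusions and Future Work

For stored unicast streams in a tree, the lexopt loads of the separate links can be approached together without enlarging any buffer. The worst-case loss is $\Theta(\log h)$ at each time step, $\Theta(\min\{p,\log h\})$ in the $\ell_p$ norm for $p\ge2$, and $\Theta(\log\log K)$ for peak rates at arbitrary depth.

Three questions remain. We do not know whether the factor $O(\log\log K)$ can be achieved at every time step. We have not shown that the logarithmic peak guarantee holds when client bandwidth limits must be obeyed exactly. Finally, our model sends a separate stream to each client. With caching, one transmission can serve several clients, and it is open whether comparable bounds hold.
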